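# Sparse random hypergraphs: The trivial eigenvalue, torsion, and community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ihara–Bass formula attaches a "trivial" eigenvalue $-(q-1)$ to the non-backtracking operator of a $q$-uniform hypergraph. We ask when this eigenvalue is present in the sparse hypergraph stochastic block model (HSBM), and whether it carries information about the communities. For every probability tensor with constant expected degree $d$, we prove that it appears exactly at the satisfiability threshold $d_q\in(q-1,q)$ of random $q$-XORSAT, and we find its geometric multiplicity. We then determine the Smith normal form of the incidence matrix, which governs the eigenspace. Below $d_q$ its cokernel is free. Above $d_q$ the cokernel contains a copy of a group defined by the support of the tensor, and the only other torsion comes from short odd cycles. This yields a parameter-free polynomial-time algorithm that separates every pair of communities distinguished by this group, even arbitrarily far below the Kesten–Stigum threshold. To our knowledge, the results on the eigenvalue and on torsion are new even for Erdős–Rényi hypergraphs.

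## 1 Introduction

The HSBM is a standard model for clustering higher-order data. Angelini et al. [3] conjectured that, at bounded degree, the non-backtracking operator $B$ detects its communities down to a Kesten–Stigum threshold. Stephan and Zhu [27] proved this for general probability tensors, and non-uniform models were treated in [13]. The threshold is information-theoretically sharp in some two-community models [15] and not in others [14].

The algorithm of [27] rests on an Ihara–Bass formula. For a $q$-uniform hypergraph with $n$ vertices and $m$ hyperedges, there is a $2n\times 2n$ matrix $\tilde B$ with
$$\det(zI-B)=(z-1)^{(q-1)m-n}(z+q-1)^{m-n}\det(zI-\tilde B).$$
The root $-(q-1)$ is called trivial and is discarded. For $q\ge3$, however, its exponent $m-n$ is negative on part of the supercritical regime. It is observed in [27, Remark 3] that $-(q-1)$ is not an eigenvalue of $B$ when $d<q-1$, because it would lie outside the bulk of the spectrum. This suggests the question studied here: *when does the trivial eigenvalue appear, and is it really uninformative?*

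The answer involves the incidence matrix. For Erdős–Rényi hypergraphs, its rank over a fixed field is known from work on random linear equations [4, 7, 8, 9, 11, 26]. Less is known over the integers, where exponentially large primes can occur. Newman [25] proved that the cokernel of a signed incidence matrix is torsion-free when the average degree diverges. He was motivated by random simplicial complexes, where a burst of torsion is observed near a critical density [18] and torsion is conjectured to be absent away from it [23].

Gaussian elimination is a familiar way to solve noiseless parity models; see [2] for community recovery. We determine exactly what integer linear algebra on the incidence matrix recovers from a general HSBM, and at which degree.

### 1.1 Definitions and notations for hypergraphs

Throughout, $q\ge3$ and $G=(V,H)$ is $q$-uniform, with $V=[n]$ and $m=|H|$. Let $D$ be its diagonal degree matrix and $M\in\{0,1\}^{V\times H}$ its incidence matrix. The *incidence graph* is the bipartite graph on $V\cup H$ defined by $M$, and we call its elements *nodes*. The non-backtracking operator acts on functions of the pairs $x\to e$, with $x\in e$, by
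$$(Bv)(x\to e)=\sum_{y\in e\setminus\{x\}}\ \sum_{f\ni y,\ f\neq e}v(y\to f).$$

**Definition 1 (Incidence group).** Let $\Gamma(G)=\mathbb Z^V/M\mathbb Z^H$, and write $[x]$ for the class of a vertex $x$. A homomorphism from $\Gamma(G)$ to an abelian group $A$ is a map $w:V\to A$ with sum zero on every hyperedge. We call such a map a *solution*.

**Definition 2 (Core and bare cycles).** Put $H_0=H$, and obtain $H_{R+1}$ from $H_R$ by deleting every hyperedge that contains a vertex of degree one. The hyperedges that are never deleted, with their vertices, form the *core* $G^\circ=(V^\circ,H^\circ)$.

Consider the multigraph on $H^\circ$ in which each vertex of core degree two is an edge joining its two hyperedges. Its components are called *clusters* and its cycles are called *bare cycles*. We write $X\subseteq V^\circ$ for the set of vertices on bare cycles.

### 1.2 Hypergraph stochastic block model

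Fix a symmetric tensor $\mathbf P=(p_{i_1\dots i_q})$ with nonnegative entries indexed by $[r]^q$. Each vertex has a type $\sigma(x)\in[r]$, and the proportion of type $i$ tends to $\pi_i>0$. Each $q$-set $e$ is a hyperedge independently with probability $\lambda_e=p_{\sigma(e)}/\binom n{q-1}$. We make the same hypotheses on the degree as [27].

**Assumption 1 (Constant average degree).** There is $d>1/(q-1)$ such that
$$\sum_{j_2,\dots,j_q}p_{ij_2\dots j_q}\,\pi_{j_2}\cdots\pi_{j_q}=d\qquad\text{for all } i\in[r].$$

The signal matrix is $Q_{ij}=\pi_j\sum_{k_3,\dots,k_q} p_{ijk_3\dots k_q}\pi_{k_3}\cdots\pi_{k_q}$. Its eigenvalues are ordered as $d=\mu_1\ge|\mu_2|\ge\cdots$, and the Kesten–Stigum condition is $(q-1)\mu_2^2>d$.

**Definition 3 (Group of the tensor).** Call $(i_1,\dots,i_q)$ *allowed* if $p_{i_1\dots i_q}>0$. Let $\Gamma(\mathbf P)$ be the abelian group with generators $[1],\dots,[r]$ and one relation $[i_1]+\dots+[i_q]=0$ for each allowed tuple. Two types are *equivalent* if $[i]=[j]$.

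Homomorphisms out of $\Gamma(\mathbf P)$ are a symmetric version of the Abelian embeddings of [6]. If all entries of $\mathbf P$ are positive, then $\Gamma(\mathbf P)=\mathbb Z/q$ and all types are equivalent.

We write w.h.p. for "with probability tending to one". For random quantities, $o(n)$ is meant in probability. Constants $c,C$ do not depend on $n$.

## 2 Main results

Define
$$\varphi(a)=\frac dq a^q-a-(1-a)\log(1-a),\qquad \beta(d)=\max_{0\le a\le1}\varphi(a),$$
$$d_q=q\min_{0<a\le1}\frac{a+(1-a)\log(1-a)}{a^q}.$$
Then $\beta(d)>0$ exactly when $d>d_q$, and in that case we let $\alpha$ be the maximizer of $\varphi$. The number $d_q$ is the $q$-XORSAT threshold, expressed as an average degree. For example, $d_3\approx2.754$ and $d_4\approx3.907$. The expansion $a+(1-a)\log(1-a)=\sum_{k\ge2}a^k/(k(k-1))$ gives $q-1<d_q<q$.

### 2.1 The trivial eigenvalue of the non-backtracking matrix

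**Theorem 1 (Threshold for the trivial eigenvalue).** *Under Assumption 1, the following hold w.h.p.*

1. *If $d<d_q$, then $-(q-1)$ is not an eigenvalue of $B$.*
2. *If $d>d_q$, then it is an eigenvalue of geometric multiplicity $\beta(d)n+o(n)$.*

**Remark 1.** For $q-1<d<d_q$, the point $-(q-1)$ lies inside the bulk disk of radius $\sqrt{(q-1)d}$, so a bound on the bulk cannot exclude it. For $d_q<d<q$, it has linear multiplicity although $m<n$. Since $\beta(d)>\varphi(1)=d/q-1$, the exponent $m-n$ undercounts it for $d\ge q$ as well.

### 2.2 The incidence group

By Lemma 1 below, the eigenvectors for $-(q-1)$ that are lost in the reduction to $\tilde B$ are the vectors $v(x\to e)=u(e)$ with $Mu=0$. These vectors make sense over any field. For a prime $\ell$, write $\ker_\ell M$ for the kernel over $\mathbb F_\ell$. Then
$$\dim\ker_\ell M=m-n+\dim\Gamma(G)/\ell\,\Gamma(G),$$
so $\Gamma(G)$ describes this part of the eigenspace in all characteristics at once.

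Let $\Gamma_X$ be the quotient of $\Gamma(G^\circ)$ by the classes of the vertices outside $X$. There is a natural homomorphism
$$\Phi:\Gamma(G^\circ)\to\Gamma(\mathbf P)\oplus\Gamma_X,\qquad [x]\mapsto([\sigma(x)],[x]).$$

**Theorem 2 (Smith normal form).** *Under Assumption 1, the following hold w.h.p.*

1. *If $d<d_q$, then $\Gamma(G)\cong\mathbb Z^{n-m}$. Equivalently, the columns of $M$ are independent over all fields simultaneously.*
2. *If $d>d_q$, then $\Phi$ is an isomorphism, and*
$$\Gamma(G)\cong\Gamma(\mathbf P)\oplus(\mathbb Z/2)^{k}\oplus\mathbb Z^{b}.$$
*Here $k$ is the number of odd bare cycles, which is bounded in probability, and $b=(1-d/q+\beta(d))n+o(n)$.*

**Remark 2 (Erdős–Rényi hypergraphs).** For $r=1$, the torsion is trivial below $d_q$ and equals $\mathbb Z/q\oplus(\mathbb Z/2)^k$ above it. Hence $d_q$ is the only average degree covered by Assumption 1 at which a burst of torsion can occur.

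### 2.3 Algebraic reconstruction algorithm

> **Algorithm 1.** *Input:* a hypergraph $G$.
> 1. Compute the Smith normal form of $M$, and from it the class $[x]\in\Gamma(G)$ of each vertex.
> 2. Output the partition of $V$ according to the value of $[x]$.

The algorithm runs in polynomial time [19] and uses no parameter of the model.

**Theorem 3 (Reconstruction).** *Each part output by Algorithm 1 contains only equivalent types. Under Assumption 1, the following also hold w.h.p.*

1. *If $d>d_q$, then for each equivalence class $I$ of types, one part contains $\alpha\pi_in+o(n)$ vertices of every type $i\in I$. All other parts have size $o(n)$.*
2. *If $d<d_q$, then all parts have size $o(n)$.*
3. *Suppose that the types are independent and uniform in an abelian group $A$ of order $r$, and that $p_{i_1\dots i_q}=dr\,\mathbf 1\{i_1+\dots+i_q=0\}$. If $d<d_q$, then every estimator, efficient or not, has overlap $1/r+o(1)$.*

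The overlap is the fraction of correct labels, maximized over permutations of the labels. When no two types are equivalent and $d>d_q$, adding the small parts to the largest one gives overlap $\alpha+(1-\alpha)\max_i\pi_i+o(1)$. The model in item 3 has no equivalent types and has $\mu_2=0$. Its weak reconstruction threshold is therefore exactly $d_q$, for every nontrivial group $A$.

**Example 1.** Take $q=4$ and two equal communities. Give weight $c_{\rm in}$ to hyperedges split 4–0, weight $c_{\rm out}$ to those split 2–2, and weight zero to those split 3–1. Then
$$d=\frac{c_{\rm in}+3c_{\rm out}}8,\qquad \mu_2=\frac{c_{\rm in}-c_{\rm out}}8.$$
The indicator of one community is a solution modulo 2, so the two types are not equivalent. Algorithm 1 succeeds as soon as $d>d_4$. The degree required by the Kesten–Stigum condition tends to infinity as $c_{\rm in}/c_{\rm out}\to1$.

### 2.4 Discussion

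**Free part and torsion.** A nonzero homomorphism $\Gamma(\mathbf P)\to\mathbb Z$ is an eigenvector of $Q$ with eigenvalue $-d/(q-1)$. This eigenvalue satisfies the Kesten–Stigum condition when $d>q-1$. The spectral method of [27] therefore sees the free part of $\Gamma(\mathbf P)$ strictly before Algorithm 1 does. The torsion, on the other hand, may leave no trace in $Q$.

**Noise.** Algorithm 1 is informative only when $\mathbf P$ has zeros. It does not contradict the low-degree evidence for hardness below the Kesten–Stigum threshold [20], which does not cover Gaussian elimination.

**Open questions.** We do not treat the critical degree $d=d_q$, or the algebraic multiplicity of $-(q-1)$ above it.

### 2.5 Proof overview and technical novelties

Section 4 states four propositions, and Section 5 deduces Theorems 1 and 2 from them. Sections 6–8 prove the propositions, and Appendix A proves Theorem 3.

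We first find the rank of $M$ up to $o(n)$ by comparing the HSBM with a disjoint union of Erdős–Rényi hypergraphs. This combines interpolation [5] with the pinning argument of [7, 24]. Assumption 1 is what gives the derivative a sign. Small solutions on the core are then shown to live on bare cycles, as is known for homogeneous XORSAT [1, 17].

To remove the $o(n)$ error for all primes at once, we add or delete a few hyperedges and view them as random generators of an abelian group. Limiting the relevant primes by Hadamard's inequality is an idea from [16].

Theorem 1(1) needs a separate argument, because the eigenspace is the kernel of an indefinite matrix whose diagonal depends on the hypergraph. We run a random walk on its nullity, in the spirit of [10, 12]. In place of a Littlewood–Offord inequality, we vary the length of a path attached at two random vertices. All but two lengths behave generically, and attaching a path of any fixed length barely changes the law of the hypergraph.

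## 3 Preliminaries

**Lemma 1 (The eigenspace).** *Let*
$$\mathcal K(G)=\begin{pmatrix}qI-D&-M\\-M^*&0\end{pmatrix},\qquad \nu(G)=\dim\ker\mathcal K(G).$$
*The formula $v(x\to e)=w(x)+u(e)$ defines an isomorphism from $\ker\mathcal K(G)$ to $\ker(B+(q-1)I)$, and $\sum_{e\ni x}v(x\to e)=qw(x)$.*

*Proof.* If $(qI-D)w=Mu$ and $M^*w=0$, then $\sum_{e\ni x}v(x\to e)=qw(x)$. Hence the map is injective, and
$$(Bv)(x\to e)=\sum_{y\in e\setminus\{x\}}\big((q-1)w(y)-u(e)\big)=-(q-1)v(x\to e).$$
Conversely, given an eigenvector $v$, set $w(x)=\frac1q\sum_{e\ni x}v(x\to e)$ and $u(e)=\frac1q\sum_{x\in e}v(x\to e)$. The eigenvalue equation reads $v(x\to e)=w(x)+u(e)-(M^*w)(e)$. Summing over $x\in e$ gives $M^*w=0$. Summing over $e\ni x$ then gives $(qI-D)w=Mu$. ∎

**The Poisson model.** We give each $q$-set an independent $\mathrm{Poi}(\lambda_e)$ multiplicity. This changes the law of $G$ by $O(n^{2-q})=o(1)$ in total variation. We use the Mecke formula and the following two facts [21]:
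$$\partial_{\lambda_e}\mathbb EF(G)=\mathbb E[F(G+e)-F(G)],\qquad \operatorname{Var}F(G)\le\sum_e\lambda_e\,\mathbb E\big[(F(G+e)-F(G))^2\big].$$
If $G^+$ has tensor $(1+\varepsilon)\mathbf P$, we can obtain $G$ by drawing $\mathrm{Poi}(|H^+|\log(1+\varepsilon))$ independent uniform hyperedges of $G^+$ and deleting them. We call this *thinning*.

W.h.p. $\sum_x\deg(x)^2=O(n)$, and hence
$$\text{any }\delta n\text{ vertices have total degree }O(\sqrt\delta\,n).\tag{3.1}$$
The order of the torsion subgroup of a cokernel divides every nonzero minor of maximal size. By Hadamard's inequality, for any $q$-uniform hypergraph on at most $n$ vertices,
$$|\operatorname{Tor}\operatorname{coker}M|=|\operatorname{Tor}\operatorname{coker}M^*|\le q^{n/2}.\tag{3.2}$$

**The fixed point.** We have $\varphi'(a)=a^{q-1}(d-g(a))$, where $g(a)=-a^{1-q}\log(1-a)$. The function $g$ is strictly convex on $(0,1)$ and diverges at both ends. So for $d>d_q$, the maximizer $\alpha$ is the larger of the two roots of $g=d$. It depends continuously on $d$, and $\beta'(d)=\alpha^q/q$.

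Put $\eta=d\alpha^{q-1}$ and $\theta=\eta e^{-\eta}/\alpha$. The relations $g(\alpha)=d$ and $g'(\alpha)>0$ become
$$\alpha=1-e^{-\eta},\qquad (q-1)\theta<1.\tag{3.3}$$

**The Galton–Watson hypertree.** Neighborhoods of fixed radius converge empirically to those of a Galton–Watson hypertree; see [27, Section 7]. By Assumption 1, every vertex of this hypertree has $\mathrm{Poi}(d)$ child hyperedges, whatever its type.

Call a vertex *alive* if it is the root of an infinite subtree in which each vertex has exactly one child hyperedge. Call a child hyperedge *live* if its $q-1$ children are alive. The probability of being alive is the largest solution of $a=1-\exp(-da^{q-1})$, which is $\alpha$ when $d>d_q$. The root then has $\mathrm{Poi}(\eta)$ live hyperedges. As $R\to\infty$, its degree in $H_R$ decreases to this number if the number is at least two, and to zero otherwise.

## 4 Structure of the incidence matrix

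**Proposition 1 (Rank).** *We have $\max_\ell|\dim\ker_\ell M-\beta(d)n|=o(n)$, where the maximum is over all primes. The same estimate holds over $\mathbb R$.*

**Proposition 2 (Core).** *Let $d>d_q$. Then*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E|H_R\setminus H^\circ|=0.$$
*For $j\ge2$, the core has $\pi_in\,\mathbb P(\mathrm{Poi}(\eta)=j)+o(n)$ vertices of type $i$ and degree $j$. The total core degree of type $i$ is $\pi_i\eta\alpha n+o(n)$. The group $\Gamma(G^\circ)$ is generated by $o(n)$ elements.*

**Proposition 3 (Small solutions).** *Let $d>d_q$ and $\varepsilon_0>0$. There is $c>0$ such that the following hold with probability at least $1-\varepsilon_0-o(1)$.*

1. *Each cluster has at most one cycle, and $|X|\le1/c$.*
2. *If $S\subseteq V^\circ$ has size at most $cn$ and meets no core hyperedge in exactly one vertex, then $S\subseteq X$.*

Item 2 applies to the support of any solution on $G^\circ$, with values in any group, as long as that support has size at most $cn$.

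**Proposition 4 (Kernel of $\mathcal K$).**

1. *Uniformly over all sub-hypergraphs $G'$ of $G$, we have $\nu(G')\le\dim\ker_{\mathbb R}M+o(n)$.*
2. *Let $d<d_q$. There is $c>0$ such that the following holds w.h.p. for any fixed $V_1\subseteq V$ with $|V_1|\le cn/2$. Let $G'$ be obtained from $G$ by deleting any hyperedges that have at least two vertices in $V_1$. Then every nonzero $(w,u)\in\ker\mathcal K(G')$ satisfies $|\operatorname{supp}w|\ge cn$.*

## 5 Proof of Theorems 1 and 2

### 5.1 Random generation of abelian groups

**Lemma 2.** *Fix $c,\varepsilon>0$ and let $t=\lceil\varepsilon n\rceil$. Let $\Lambda$ be an abelian group with $o(n)$ generators, and let $\xi_1,\xi_2,\dots$ be i.i.d. elements of $\Lambda$. Assume the following.*

- *For every prime $\ell$ and every nonzero homomorphism $\chi:\Lambda\to\mathbb F_\ell$, we have $\mathbb P(\chi(\xi_1)\ne0)\ge c$.*
- *The torsion subgroup of $\Lambda_1=\Lambda/\langle\xi_1,\dots,\xi_t\rangle$ always has order at most $q^{n/2}$.*

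*Then $\xi_1,\dots,\xi_{2t}$ generate $\Lambda$ w.h.p.*

*Proof.* Fix $\ell$. Until the $\xi_j$ span $\Lambda/\ell\Lambda$, each one enlarges their span with probability at least $c$. So $t$ of them span this space except with probability $e^{-c'n}$, uniformly in $\ell$.

Taking $\ell=2$ shows that w.h.p. $\Lambda_1=2\Lambda_1$, so $\Lambda_1$ is finite. Its order then has $O(n)$ prime factors. By a union bound, $\xi_{t+1},\dots,\xi_{2t}$ span $\Lambda/\ell\Lambda$ for each of these primes w.h.p. They therefore generate $\Lambda_1$. ∎

*Proof of Theorem 2(1).* Obtain $G$ by thinning $G^+$, where $(1+\varepsilon)d<d_q$. Let $\Lambda=\mathbb Z^{H^+}/(M^+)^*\mathbb Z^V$. Its homomorphisms to $\mathbb F_\ell$ are the elements of $\ker_\ell M^+$. By Proposition 1, it has $o(n)$ generators.

The support of a nonzero element of $\ker_\ell M^+$ is a set of $h\ge1$ hyperedges that covers each of its vertices at least twice. The expected number of such sets is at most
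$$\binom n{\lfloor qh/2\rfloor}\frac{(Ch^q/n^{q-1})^h}{h!}\le\big(C'(h/n)^{q/2-1}\big)^h.$$
For small $c$, the sum over $h\le cn$ tends to zero. So w.h.p. all these supports, for all primes, have size at least $cn$.

Condition on $G^+$, and let the $\xi_j$ be the classes of the deleted hyperedges. The quotient of $\Lambda$ by any of them is the cokernel of the transposed incidence matrix of the remaining hypergraph, so (3.2) applies. Lemma 2 gives $M^*\mathbb Z^V=\mathbb Z^H$. Thus $M$ has $m$ invariant factors, all equal to one. ∎

*Proof of Theorem 2(2).* Fix $\varepsilon_0$, and let $c$ be the constant of Proposition 3 for $G$. Write $G$ as the union of $G'$, with tensor $(1-\varepsilon)\mathbf P$, and an independent set of new hyperedges. By Proposition 2, we can choose $\varepsilon$ so that $(1-\varepsilon)d>d_q$ and the two cores differ by at most $cn/2$ vertices w.h.p. Primes denote objects attached to $G'$. We condition on a $G'$ that satisfies Propositions 2 and 3, the latter with a constant $c'$.

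Every type has a core vertex outside $X'$, so $\Phi'$ is onto. Let $\Lambda=\ker\Phi'$. As a subgroup of $\Gamma(G'^\circ)$, it has $o(n)$ generators.

We consider solutions with values in $\mathbb T=\mathbb R/\mathbb Z$. Call $f\circ\sigma$ *planted* when $f:\Gamma(\mathbf P)\to\mathbb T$ is a homomorphism. A solution on $G'^\circ$ vanishes on $\Lambda$ if and only if it agrees with a planted solution outside $X'$.

Put $U=V'^\circ\setminus X'$. This set has $\Omega(n)$ vertices of each type, so w.h.p. it contains $\Omega(n)$ new hyperedges. Given their number, these are i.i.d., and each defines an element $\xi=\sum_{x\in e}[x]$ of $\Lambda$. The second hypothesis of Lemma 2 holds by (3.2).

For the first hypothesis, let $\chi:\Lambda\to\mathbb F_\ell\subset\mathbb T$ be nonzero. Since $\mathbb T$ is divisible, $\chi$ extends to a solution $w$ on $G'^\circ$. Suppose that $\mathbb P(\chi(\xi)\neq0)\le\kappa$ for a small constant $\kappa$. For any allowed tuple, choose independent uniform vertices of $U$ with these types. Their $w$-values have nonzero sum with probability $O(\kappa)$.

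Resampling one vertex shows that two uniform vertices of the same type have different values with probability $O(\kappa)$. Every type occurs in an allowed tuple. Hence there is $f:[r]\to\mathbb T$ with $w=f\circ\sigma$ on all but $O(\kappa n)$ vertices. For small $\kappa$, this forces $f$ to sum to zero on every allowed tuple, so $f\circ\sigma$ is planted. The solution $w-f\circ\sigma$ then has support smaller than $c'n$, and Proposition 3 places this support in $X'$. This contradicts $\chi\ne0$.

By Lemma 2, the new hyperedges inside $U$ generate $\Lambda$ w.h.p. They all belong to $G^\circ$. Hence any solution $w$ on $G^\circ$ agrees with a planted solution on $U$. The difference is a solution on $G^\circ$ with support of size at most $cn$, so it is supported on $X$. Thus every homomorphism $\Gamma(G^\circ)\to\mathbb T$ vanishes on $\ker\Phi$, and $\ker\Phi=0$. The map $\Phi$ is onto for the same reason as $\Phi'$. All of this holds with probability at least $1-2\varepsilon_0-o(1)$, and $\varepsilon_0$ is arbitrary.

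The bare cycles are disjoint, and along each of them the relations of $\Gamma_X$ are $[x_j]+[x_{j+1}]=0$. An even cycle therefore contributes $\mathbb Z$, and an odd cycle contributes $\mathbb Z/2$. Finally, deleting a vertex of degree one together with its hyperedge does not change the incidence group. So $\Gamma(G)$ is the direct sum of $\Gamma(G^\circ)$ and a free group. Proposition 1 gives the value of $b$. ∎

### 5.2 Attaching paths

A *handle of length* $L\ge2$ is a path $(x_0,e_1,x_1,\dots,e_L,x_L)$ whose *ends* $x_0,x_L$ may coincide. Each $e_j$ consists of $x_{j-1}$, $x_j$ and $q-2$ further vertices. All vertices other than the ends are called *inner*. They must be distinct and lie in no other hyperedge.

**Lemma 3.** *Fix a hypergraph $G'$ and two vertices $x,y$. Let $G'_L$ be obtained by attaching a handle of length $L$ with ends $x,y$, using isolated vertices as its inner vertices. Then $|\nu(G'_L)-\nu(G')|\le2$. Moreover, for all but at most two values of $L$,*
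$$\nu(G'_L)\le\nu(G')-\mathbf 1\{w(x)w(y)\ne0\text{ for some }(w,u)\in\ker\mathcal K(G')\}.$$

*Proof.* We eliminate the unknowns of the handle from the kernel equations. Put $\zeta=-1/(q-1)$, $z=\zeta^L$ and $w_j=w(x_j)$. The inner vertices of degree one in $e_j$ have value $u(e_j)/(q-1)$, so
$$u(e_j)=-\frac{q-1}{q-2}(w_{j-1}+w_j).$$
For $0<j<L$, the equation at $x_j$ becomes $(1+\zeta^2)w_j=\zeta(w_{j-1}+w_{j+1})$. Given $w_0$ and $w_L$, its unique solution is
$$w_j=\frac{(w_0-zw_L)\zeta^j+(w_L-zw_0)\zeta^{L-j}}{1-z^2}.$$
The handle therefore adds $-w_0-u(e_1)=q(z^2w_0-zw_L)/(1-z^2)$ to the equation at $x$, and the symmetric term at $y$.

Let $E$ be the matrix whose two columns are the coordinate vectors of $x$ and $y$. We have shown that $\nu(G'_L)$ is the nullity of
$$\mathcal K_z=\mathcal K(G')-qEZ^{-1}E^*,\qquad Z=\begin{pmatrix}1&1/z\\1/z&1\end{pmatrix}.$$
This is a perturbation of rank at most two, which proves the first claim.

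By taking a Schur complement, $\mathcal K_z$ has the same nullity as
$$\begin{pmatrix}\mathcal K(G')/q&E\\E^*&Z\end{pmatrix}.$$
Every minor of this matrix is a polynomial of degree at most two in $1/z$. So the nullity takes its minimal value for all but at most two values of $z$. Distinct lengths give distinct values of $z$.

To bound the minimum, let $z\to0$ through real values. Then $\mathcal K_z\to\mathcal K(G')$, so the minimum is at most $\nu(G')$. Now suppose that a kernel vector has $w(x)w(y)\ne0$. Restrict the quadratic form $\mathcal K_z$ to the span of this vector and the range of $\mathcal K(G')$. The determinant of the restriction is a nonzero multiple of $z\,w(x)w(y)$, plus $O(z^2)$. Hence the minimum is at most $\nu(G')-1$. ∎

*Proof of Theorem 1.* We have $\{0\}\times\ker M\subseteq\ker\mathcal K(G)$. So item 2 follows from Lemma 1 and Propositions 1 and 4(1).

Let $d<d_q$, and take $c$ from Proposition 4(2). Fix a set $V_1$ containing a fraction $c/4$ of each type, and fix a large integer $N$. From now on, handles have their inner vertices in $V_1$ and their ends outside $V_1$. A handle has *kind* $(i,L)$ if both ends have type $i$ and its length is $L\in\{2,4,\dots,2N\}$. Distinct handles share no hyperedge.

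*Step 1: adding a handle barely changes the law.* Fix a kind, and let $Y(G)$ be the number of handles of this kind. For a potential handle $\gamma$, put $\lambda(\gamma)=\prod_{e\in\gamma}\lambda_e$. Let $Y'(G)$ be the sum of $\lambda(\gamma)$ over potential handles of this kind whose inner vertices are isolated in $G$. Choose such a $\gamma$ with probability proportional to $\lambda(\gamma)$, and take $\gamma$ empty if $Y'(G)=0$. Its ends are independent and uniform among the vertices of type $i$ outside $V_1$. The Mecke formula gives
$$\mathbb E[Y(G)F(G)]=\mathbb E[Y'(G)F(G+\gamma)].$$
In particular, $\mathbb EY=\mathbb EY'$. This mean is of order $n$, since a positive fraction of each type is isolated and one allowed tuple can be used back and forth along a path of even length. Adding a hyperedge changes $Y$ and $Y'$ by $O(1)$, so both have variance $O(n)$. Therefore
$$|\mathbb EF(G+\gamma)-\mathbb EF(G)|=O\big(n^{-1/2}\|F\|_\infty\big).\tag{5.1}$$

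*Step 2: the drift.* Let $G'$ satisfy the conclusion of Proposition 4(2). Attach a random handle whose ends, given its kind, are distributed as in Step 1. Assume that each kind has probability between $1/(2rN)$ and $2/(rN)$.

The length is exceptional in Lemma 3 with probability at most $4/N$. If $\nu(G')>0$, some kernel vector is nonzero on at least $cn/(2r)$ vertices of one type outside $V_1$. Hence
$$\mathbb E[\nu(G'+\gamma)-\nu(G')]\le\frac{12}N-c_1\mathbf 1\{\nu(G')>0\},\qquad c_1=\frac{c^2}{8r^3}.\tag{5.2}$$
The constant $c_1$ does not depend on $N$. We take $N\ge24/c_1$.

*Step 3: the nullity is $O(n^{1/4})$.* For small $\varepsilon$, there are w.h.p. at least $\varepsilon n$ handles of each kind. Select $\lfloor\varepsilon n\rfloor$ of each kind, by a rule that does not look at the identities of their ends. Changing an end to another vertex of the same type outside $V_1$ preserves both the probability of the hypergraph and the selection. So, given everything else, the selected ends are independent and uniform.

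Remove the selected handles and put them back in uniformly random order. This gives $G_0\subset\dots\subset G_T=G$, with $T=\Theta(n)$. Let $T'=T-\lceil n^{1/4}\rceil$. The following hold w.h.p.

- We have $\nu(G_0)=o(n)$, by Propositions 1 and 4(1).
- Every $G_t$ satisfies the conclusion of Proposition 4(2).
- At every time $t\le T'$, the kinds of the remaining handles are balanced as Step 2 requires, by Hoeffding's inequality.
- For every $t\le T'$, the martingale part of $\nu(G_{T'})-\nu(G_t)$ is at most $c_1(T'-t)/4+n^{1/4}$, by Azuma's inequality.

By (5.2), the drift is at most $-c_1/2$ while the nullity is positive. So the nullity reaches zero by time $T'$. Applying the last bound just after its final visit to zero gives $\nu(G_{T'})\le n^{1/4}+2$. Thus $\nu(G)\le4n^{1/4}$ w.h.p.

*Step 4: the nullity is zero.* Apply (5.1) to $F=\min(\nu,n^{1/3})$, and average over the kinds. The increment $F(G+\gamma)-F(G)$ is bounded by two in absolute value. By Step 3, it equals the increment of $\nu$ w.h.p. So (5.2) gives
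$$0\le\frac{12}N-c_1\,\mathbb P(\nu(G)>0)+o(1).$$
Letting $n\to\infty$ and then $N\to\infty$ shows that $\nu(G)=0$ w.h.p. Lemma 1 completes the proof. ∎

## 6 The rank and the core

We use the following result for homogeneous hypergraphs.

**Lemma 4 ([4, 7]; see [9] for $\ell=2$).** *Fix a prime $\ell$ and $d>0$. Let $M$ be the incidence matrix of $dn/q+o(n)$ independent uniform $q$-subsets of $[n]$. Then, in probability,*
$$\frac{\operatorname{rank}_{\mathbb F_\ell}M}n\to1+\frac dq-\max_{0\le a\le1}\Big\{e^{-da^{q-1}}+da^{q-1}-\frac{q-1}q\,da^q\Big\}.$$

The expression in braces and $1+\varphi(a)$ are both maximized at solutions of $a=1-e^{-da^{q-1}}$, and they agree at all such solutions. So the limit equals $d/q-\beta(d)$.

*Proof of Proposition 1.* We begin with the lower bound, which is trivial unless $d>d_q$. Over any field,
$$\dim\ker M\ge|H_{R+1}|-\#\{x:\deg_{H_R}(x)\ge2\}.$$
Divide by $n$, let $n\to\infty$, and then let $R\to\infty$. By Section 3, the right side tends to
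$$\eta\alpha/q-\mathbb P(\mathrm{Poi}(\eta)\ge2)=\varphi(\alpha)=\beta(d).\tag{6.1}$$

For the upper bound, first fix $\ell$. Let $\mathbf P^0$ be the diagonal tensor with entries $p^0_{i\dots i}=d\pi_i^{1-q}$. It generates disjoint Erdős–Rényi hypergraphs of average degree $d+o(1)$. By Lemma 4, their total expected rank is $(d/q-\beta(d))n+o(n)$.

For $0\le s\le1$, let $M_s$ be generated by $s\mathbf P+(1-s)\mathbf P^0$. Let $y_1,y_2,\dots$ be independent uniform vertices. Let $W_j$ be the span of the columns of $M_s$ and the coordinate vectors $\mathbf 1_{y_1},\dots,\mathbf 1_{y_j}$. Take $\tau$ uniform in $\{0,\dots,T-1\}$, where $T=\lceil\sqrt n\rceil$. Call $x$ *frozen* if $\mathbf 1_x\in W_\tau$.

Let $x_1,\dots,x_q$ be independent uniform vertices, and put $f(j)=\mathbb P(\mathbf 1_{x_1}\in W_j)$. Suppose that $\sum_k\mathbf 1_{x_k}\in W_\tau$ and that $x_1$ is not frozen. Then adjoining $\mathbf 1_{x_2},\dots,\mathbf 1_{x_q}$ to $W_\tau$ freezes $x_1$. This has probability
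$$\mathbb E[f(\tau+q-1)-f(\tau)]\le q/T.$$
So, outside an event of probability at most $q^2/T$, the sum lies in $W_\tau$ exactly when all $q$ vertices are frozen.

Let $a_i$ be the fraction of frozen vertices in type $i$. Both tensors have average degree $d$, so, uniformly in $s$,
$$\frac{\partial}{\partial s}\mathbb E\dim W_\tau=\frac nq\,\mathbb E\Big[d\sum_i\pi_ia_i^q-\sum_{i_1,\dots,i_q}p_{i_1\dots i_q}\prod_{k}\pi_{i_k}a_{i_k}\Big]+o(n).$$
The inequality $\prod_ka_{i_k}\le\frac1q\sum_ka_{i_k}^q$ and Assumption 1 show that the bracket is nonnegative. Also, $\dim W_\tau$ is within $T$ of the rank of $M_s$. Integrating in $s$ gives $\mathbb E\dim\ker_\ell M\le\beta(d)n+o(n)$. With the lower bound, this proves convergence in probability and in mean for each fixed $\ell$.

Finally, (3.2) shows that at most $n\log q/(2\log\ell)$ nonzero invariant factors of $M$ are divisible by $\ell$. Hence
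$$\dim\ker_\ell M-\frac{n\log q}{2\log\ell}\le\dim\ker_{\mathbb R}M\le\dim\ker_2M.$$
This handles $\mathbb R$ and all large primes at once. ∎

*Proof of Proposition 2.* Let $\psi(t)=\mathbb E\dim\ker_2M$ for the tensor $t\mathbf P$. Then
$$\psi'(t)=\sum_e\lambda_e\,\mathbb P(\text{the column of }e\text{ lies in the column span of }M).$$
This increases with $t$, so $\psi$ is convex. Since $\psi(t)/n\to\beta(td)$, it follows that $\psi'(1)/n\to d\beta'(d)=\eta\alpha/q$.

By the Mecke formula, $\psi'(1)$ is the expected number of hyperedges of $G$ that take part in a linear dependency. All of these lie in the core. On the other hand, $H^\circ\subseteq H_R$, and $\lim_R\lim_n\mathbb E|H_R|/n=\eta\alpha/q$. This proves the first claim. The degree statistics then follow from those of $H_R$.

By (6.1), $|H^\circ|-|V^\circ|=\beta(d)n+o(n)$. Every dependency is supported on the core, so
$$\dim\Gamma(G^\circ)/\ell\,\Gamma(G^\circ)=|V^\circ|-|H^\circ|+\dim\ker_\ell M=o(n)$$
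uniformly in $\ell$. The maximum of this dimension over $\ell$ is the minimal number of generators. ∎

## 7 Small solutions on the core

*Proof of Proposition 3.* Order each hyperedge at random, so that it has $q$ *slots*. In this proof we also allow tuples with repeated vertices, at the same Poisson rates. Their expected number is $O(1)$. The original model is thus recovered by conditioning on an event of probability bounded away from zero.

Condition on the hyperedges outside the core, the types of all core slots, and the core degrees. All ways of filling the slots with these types and degrees have the same probability and give the same set of core hyperedges. The core is therefore a configuration model: for each type, the half-edges of the vertices are matched uniformly with the slots. It suffices to treat degree sequences that satisfy Proposition 2 and (3.1).

*Clusters.* Explore the cluster of a given hyperedge one slot at a time. During the first $\log^2n$ steps, each slot belongs to a vertex of degree two with conditional probability at most $\theta+o(1)$. In that case it leads to at most $q-1$ new slots. By (3.3), the exploration lasts $k\le\log^2n$ steps with probability at most $Ce^{-ck}$.

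Step $k$ closes a cycle with conditional probability $O(k/n)$. So the cluster contains a cycle with probability $O(1/n)$, and two cycles with probability $O(n^{-2}\log^8n)$. By Markov's inequality, there is $C$ such that the following hold except with arbitrarily small probability:

- no cluster has two cycles;
- the clusters with a cycle contain at most $C$ hyperedges in total;
- $\sum_K|K|^4\le Cn$, where the sum is over all clusters.

This proves item 1. Condition on the clusters. By Hölder's inequality, any $h\ge1$ clusters, together with those containing a cycle, have $O(n(h/n)^{3/4})$ slots.

*Vertices of degree at least three.* Their half-edges are still matched uniformly with the remaining slots, of which there are $\Omega(n)$ of each type. Fix a set $S_3$ of such vertices with total degree $h\le c'n$, where $c'$ is small. Expose its half-edges in turn. Call one a *repeat* if it lands in a cluster that has a cycle or was hit earlier. Each is a repeat with conditional probability $O((h/n)^{3/4})$.

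Since $|S_3|\le h/3$, the expected number of sets with at least $h/2$ repeats is at most
$$(3en/h)^{h/3}\,2^h\,\big(C(h/n)^{3/4}\big)^{h/2}\le\big(C'(h/n)^{1/24}\big)^h.$$
The sum over $3\le h\le c'n$ tends to zero.

Now let $S$ be as in item 2, and let $S_3$ consist of its vertices of degree at least three. By (3.1), their total degree is at most $c'n$ if $c$ is small. Suppose that $S_3$ occupies exactly one slot of an acyclic cluster, in a hyperedge $e$. The vertices of $S$ of degree two form a subforest of this cluster. Either $e$ is isolated in this subforest, or its component has a leaf other than $e$. In both cases some hyperedge meets $S$ exactly once, which is impossible.

Hence at least half of the half-edges of $S_3$ are repeats, and w.h.p. this forces $S_3=\emptyset$. Then $S$ is a set of cluster edges with no leaf. Each cluster has at most one cycle, so $S\subseteq X$. ∎

## 8 Proof of Proposition 4

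Both parts use the following inequality on trees.

**Lemma 5.** *Let $(w,u)\in\ker\mathcal K(G')$. Let $K$ be a set of nodes that induces a tree in the incidence graph. Assume that $w$ vanishes at every vertex outside $K$ that is adjacent to $K$. Then, for each vertex $x\in K$,*
$$q\,w(x)^2\le\sum_{y\in K\cap V}\ \sum_{e\ni y,\ e\notin K}w(y)\big(w(y)+u(e)\big).$$

*Proof.* Root the tree at $x$. On each hyperedge of $K$, the value of $w$ at the parent is minus the sum of its values at the at most $q-1$ children. So the square of the parent's value is at most $q-1$ times the sum of the squares of the children's values. Summing over the hyperedges of $K$ gives
$$q\,w(x)^2\le\sum_{y\in K\cap V}(q-\deg_Ky)\,w(y)^2.$$
Now substitute $(q-\deg y)w(y)=\sum_{e\ni y}u(e)$. The hyperedges in $K$ contribute nothing, because $w$ sums to zero on each of them. ∎

### 8.1 The dimension of the kernel

Fix $\Delta\ge q$, and delete from $G'$ all hyperedges containing a vertex of degree greater than $\Delta$ in $G$. Their number is at most $\varepsilon_\Delta n$ w.h.p., where $\varepsilon_\Delta\to0$ as $\Delta\to\infty$. Each deletion changes $\nu$ by at most $q+2$. We may therefore assume that $G'$ has maximum degree at most $\Delta$. Let $M'$ be its incidence matrix.

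Suppose that the ball of radius $2R$ around a vertex $x$ in the incidence graph of $G$ is a tree. For fixed $R$, this holds for all but $o(n)$ vertices. Apply Lemma 5 to the balls of $G'$ of radii $0,2,\dots,2R-2$, and add the inequalities. Each hyperedge appears at most once on the right, so
$$qR\,w(x)^2\le2\Delta(\|w\|^2+\|u\|^2).$$
Let $(w_j,u_j)_{j\le J}$ be an orthonormal basis of the orthogonal complement of $\{0\}\times\ker M'$ in $\ker\mathcal K(G')$. The last bound gives
$$\sum_j\|w_j\|^2\le\Delta n/R+o(n).$$
Moreover, $u_j\perp\ker M'$ and $\|M'u_j\|\le\Delta\|w_j\|$.

We now use Lück's observation [22]. The nonzero eigenvalues of $M'^*M'$ are at most $q\Delta$, and their product is a positive integer. Hence, for $\tau<1$, at most $n\log(q\Delta)/\log(1/\tau)$ of them lie in $(0,\tau]$. Splitting each $u_j$ along these eigenvalues and the larger ones gives
$$J=\sum_j\big(\|w_j\|^2+\|u_j\|^2\big)\le\Big(1+\frac{\Delta^2}\tau\Big)\Big(\frac{\Delta n}R+o(n)\Big)+\frac{n\log(q\Delta)}{\log(1/\tau)}.$$
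Choose $\Delta$ large, then $\tau$ small, and then $R$ large. Since $\dim\ker M'\le\dim\ker M$, item 1 follows.

### 8.2 The support of a kernel vector

*The shape of the support.* Let $\Sigma$ be the set of nodes on which $(w,u)$ is nonzero, and put $S=\Sigma\cap V$. Let $\partial$ be the set of nodes outside $\Sigma$ that are adjacent to it in $G'$. By the kernel equations, each node of $\partial$ has at least two neighbors in $\Sigma$.

Let $\mathcal J$ be the graph formed by the incidence edges that touch $\Sigma$. The restriction of $(w,u)$ to a component of $\mathcal J$ is again a kernel vector, so we may assume that $\mathcal J$ is connected.

Let $K$ be a component of the graph induced on $\Sigma$. Write $k_K$ for its number of independent cycles and $b_K$ for the number of edges leaving it.

- If $k_K=0$, then $b_K\ge q\ge3$. This is clear if $K$ is a single hyperedge. Otherwise, apply Lemma 5 at a vertex of $K$ that maximizes $|w|$, noting that $u$ vanishes on $\partial$.
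- If $k_K=1$, then $b_K\ge1$. Otherwise $K$ is a unicyclic component of $G'$. Its non-backtracking spectral radius is one, which contradicts Lemma 1.

In all cases, $k_K-1+b_K/2$ is positive and at least $b_K/6$. Since $|\partial|\le\frac12\sum_Kb_K$, the number $k_{\mathcal J}$ of independent cycles of $\mathcal J$ satisfies
$$k_{\mathcal J}-1=\sum_K(k_K-1+b_K)-|\partial|\ge\sum_K(k_K-1+b_K/2).$$
It follows that $k_{\mathcal J}\ge2$ and $|\partial|\le3k_{\mathcal J}$.

Let $F$ be the sub-hypergraph formed by the hyperedges in $\Sigma\cup\partial$. It has three properties:

- $F$ is connected and has $k\ge2$ independent cycles;
- all but at most $3qk$ of its vertices belong to $S$;
- no hyperedge of $G$ outside $F$ has one vertex in $S$ and all its other vertices outside $S\cup V_1$.

The last property holds because such a hyperedge cannot have been deleted in passing to $G'$.

*Counting small supports.* We bound the expected number of such pairs $(F,S)$ with $h\le c_0n$ hyperedges and $j\le3qk$ vertices outside $S$. Fix a small $\varepsilon>0$, and assume $|V_1|\le c_0n$.

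List $F$ by breadth-first search from a vertex. Each hyperedge is reached from one of at most $v=1+(q-1)h$ vertices. Among the other $(q-1)h$ slots, exactly $k$ hold a vertex that was seen before. The total rate of hyperedges through a given vertex is at most $d+\varepsilon$, and each further prescribed vertex costs a factor $O(1/n)$. Summing over the numbers of hyperedges reached from each vertex gives the factor $((d+\varepsilon)v)^h/h!$.

If $c_0$ is small, the third property has probability at most $e^{-(d-\varepsilon)|S|}$, where $|S|=v-k-j$. By the Mecke formula, the expected number of pairs is at most
$$n\,\frac{((d+\varepsilon)v)^h}{h!}\binom{qh}k\Big(\frac{Ch}n\Big)^k\binom{qh}j\,e^{-(d-\varepsilon)(v-k-j)}.$$
We have $\binom{qh}j\le e^{\varepsilon h}(q/\varepsilon)^j$, and similarly for $\binom{qh}k$. Also, $(q-1)d\,e^{1-(q-1)d}<1$ by Assumption 1. For small $\varepsilon$, the sum over $j$ is therefore at most $Cn\rho^h(C'h/n)^k$, with $\rho<1$. If $C'c_0\le1/2$, the sum over $k\ge2$ and $h\le c_0n$ is $O(1/n)$.

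So w.h.p. every such $F$ has more than $c_0n$ hyperedges. Each of them meets $S$ or lies in $\operatorname{supp}u$. If at least half of them meet $S$, then $|S|=\Omega(n)$ by (3.1). Otherwise, $|\operatorname{supp}u|\ge c_0n/2$, while $Mu$ is supported on $S$.

*Excluding the last case for small $S$.* Obtain $G$ by thinning a hypergraph $G^+$ of average degree less than $d_q$. Fix a set $S$ of size at most $\delta n$. By Proposition 1, the vectors $u\in\mathbb R^{H^+}$ with $\operatorname{supp}(M^+u)\subseteq S$ form a space of dimension at most $2\delta n$.

Follow the subspace of those vectors that vanish on the hyperedges deleted so far. While it contains a vector with support of size at least $c_0n/2$, each deletion lowers its dimension with probability bounded below. There are $\Omega(n)$ deletions w.h.p. So, for small $\delta$, such a vector survives with probability at most $e^{-c_2n}$, where $c_2$ does not depend on $\delta$. For small $\delta$, we can take a union bound over $S$.

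In both cases $|S|\ge cn$ for a constant $c\le c_0$ that does not depend on $V_1$. This proves item 2. ∎

## A Proof of Theorem 3

The map $[x]\mapsto[\sigma(x)]$ is a homomorphism $\Gamma(G)\to\Gamma(\mathbf P)$. Hence each part contains only equivalent types.

*Item 1.* By Theorem 2, there is a homomorphism $\iota:\Gamma(\mathbf P)\to\Gamma(G)$ with $[x]=\iota[\sigma(x)]$ for all $x\in V^\circ\setminus X$. Call any vertex satisfying this identity *rigid*. Rigid vertices of equivalent types lie in the same part. If $q-1$ vertices of a hyperedge are rigid, then so is the last one.

In the Galton–Watson hypertree, an alive vertex with at least two live hyperedges belongs to the core. An alive vertex has exactly one live hyperedge with probability $\theta$, and in that case we pass to the $q-1$ children of that hyperedge. By (3.3), this descent is a subcritical branching process, so it ends at core vertices almost surely.

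By Proposition 2, local convergence still holds when the core is marked. Also, $|X|$ is bounded in probability. Hence at least $\alpha\pi_in-o(n)$ vertices of type $i$ are rigid.

Conversely, suppose that the root is not alive. By König's lemma, this is witnessed at a finite depth, and each child hyperedge contains a child for which it is witnessed at a smaller depth. Choose one such child in each hyperedge, and continue recursively. Giving the chosen vertices alternating signs produces a finitely supported integer solution with value one at the root. The part containing the root lies inside this support. So at least $(1-\alpha)\pi_in-o(n)$ vertices of type $i$ lie in parts of size $o(n)$. This proves item 1.

*Item 2.* Fix a prime $\ell$. We show that w.h.p. only $o(n)$ vertices have any one image in $\Gamma(G)/\ell\,\Gamma(G)$. Suppose instead that $\delta n$ vertices share an image, with probability bounded away from zero. Add an independent Erdős–Rényi hypergraph of average degree $\varepsilon<d_q-d$. W.h.p. two new hyperedges fall inside this set. Modulo $\ell$, their columns differ by an element of the column span of $M$. This contradicts Theorem 2(1) for the tensor with entries $p_{i_1\dots i_q}+\varepsilon$.

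*Item 3.* Compare $(G,\sigma)$ with a second model, in which $G$ is Erdős–Rényi of average degree $d$ and $\sigma$ is a uniform solution with values in $A$.

Suppose that $\Gamma(G)\cong\mathbb Z^{n-m}$, so that there are $r^{n-m}$ solutions. For a solution $\sigma$, the ratio of the probabilities of $(G,\sigma)$ in the two Poisson models is
$$\exp\Big(-\frac d{\binom n{q-1}}\sum_{\chi\neq1}\ \sum_{|e|=q}\ \prod_{x\in e}\chi(\sigma(x))\Big),$$
where $\chi$ ranges over the characters of $A$. Suppose also that $|\sum_x\chi(\sigma(x))|\le n^{3/5}$ for all $\chi\ne1$. Expanding the inner sum by inclusion–exclusion on repeated vertices shows that the exponent is $O(n^{-1/5})$, since $q\ge3$. Both suppositions hold w.h.p. in the HSBM, the first by Theorem 2(1). It therefore suffices to treat the second model.

Apply the proof of item 2 to the Erdős–Rényi hypergraph. For all but $o(n^2)$ pairs $x,y$, the classes $[x]$ and $[y]$ are linearly independent modulo every prime dividing $r$. Since $\Gamma(G)$ is free, the pair $(\sigma(x),\sigma(y))$ is then uniform on $A^2$ given $G$. By Chebyshev's inequality, any labeling computed from $G$ agrees with $\sigma$ on $n/r+o(n)$ vertices. A union bound over the $r!$ permutations of the labels completes the proof. ∎
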